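# THE MAXIMUM LEVEL OF LIPSCHITZ NOISE IN BLACK-BOX OPTIMIZATION WITH FEW RANDOM BITS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lobanov and Gasnikov showed that a convex $M$-Lipschitz function on a $d$-dimensional ball of radius $R$ can be minimized to accuracy $\varepsilon$ from values corrupted by $\Delta$-Lipschitz adversarial noise if $\Delta\lesssim\varepsilon/(R\sqrt d)$. We show that the room for improvement depends on how much randomness the method has. For $\varepsilon\le MR/3$, a method with $T$ oracle calls and $b$ random bits can tolerate only

$$\Delta\lesssim\frac{\varepsilon}{R}\min\left\{1,\ \sqrt{\frac1d\Big(\ln T+\frac{b}{\ln(e+b/\ln T)}\Big)}\right\},$$

even on linear objectives. Suppose that $MR/\varepsilon$ is fixed and $T$ exceeds a fixed polynomial in $d$. Then the bound is attained up to a constant for every $b$ on smooth objectives, and for $b=O(\ln T)$ and $b\ge Cd\ln d$ on non-smooth ones. With polynomially many calls, a dimension-free noise level therefore takes $\Theta(d\ln d)$ random bits in both classes. The main tool is a geometric statement: on any $N$ points of Euclidean space, a Gaussian linear functional is $O(\sqrt{\ln N/\ln\ln N})$-Lipschitz after a small constant fraction of the points, in expectation, is discarded.

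*Key words and phrases*: black-box optimization, Lipschitz noise, lower bounds, randomness complexity.

## §1. Introduction

A black box often returns values with a systematic error that varies slowly from point to point. Repeating a query does not remove such an error, so one needs to know how large it can be before optimization fails. We study this question for the problem

$$\min_{x\in Q}f(x),\qquad Q=\{x\in\mathbb R^d:\|x\|\le R\},\tag{1}$$

where $f$ is convex and $M$-Lipschitz, and only the values $f(x)+\delta(x)$ can be observed.

For noise bounded in absolute value, lower bounds were obtained by Singer and Vondrák [4], Risteski and Li [5], and Pasechnyuk-Vilensky et al. [6]. Lobanov and Gasnikov [1] instead assume that $\delta$ is $\Delta$-Lipschitz. They obtain the admissible level $\Delta\lesssim\varepsilon/(R\sqrt d)$ for both non-smooth and smooth objectives. Dvinskikh et al. [2] had found the same level for saddle-point problems. They described it as possibly tight, but the ceiling they gave was of order $\varepsilon$. Recently, Loginov et al. [3] proved that the order $\varepsilon$ is correct for highly smooth convex objectives, using uniformly random orthonormal frames. Thus the factor $\sqrt d$ can be removed when randomness is free.

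We determine what its removal costs. Put $\kappa=MR/\varepsilon\ge3$ and

$$\Lambda(b,T)=\ln T+\frac{b}{\ln(e+b/\ln T)}.$$

Theorem 1 states that no method with $b$ random bits and $T$ calls tolerates more than a constant times $(\varepsilon/R)\min\{1,\sqrt{\Lambda/d}\}$. Theorem 2 gives methods that attain this bound up to absolute constants in the following cases. Here $C$ is an absolute constant and $T\ge(d\kappa)^C$.

| Objective | Random bits | Order of the maximum noise level |
|---|---|---|
| smooth or non-smooth | $b\le\ln T$ | $(\varepsilon/R)\min\{1,\sqrt{(\ln T)/d}\}$ |
| smooth | $b\ge C\kappa^2\ln(d\kappa)$ | $(\varepsilon/R)\min\{1,\sqrt{\Lambda/d}\}$ |
| smooth or non-smooth | $b\ge C(d+\kappa^2)\ln(d\kappa)$ | $\varepsilon/R$ |

In particular, the estimate of [1] is optimal up to $\sqrt{\ln d}$ for methods with polynomially many calls and $O(\ln d)$ random bits. For fixed $\kappa$, reaching the level of [3] with polynomially many calls takes $\Theta(d\ln d)$ bits. We know of no earlier ceiling for Lipschitz noise in (1) that decreases with the dimension.

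The deterministic case of the lower bound is elementary, and is in the spirit of the oracle bounds of Bárány and Füredi [7]. The difficulty lies in the exact dependence on $b$. It comes from Proposition 1, which is related to the study of Gaussian projections by Arora, Rao and Vazirani [8] and to its local-growth refinement by Chang, Naor and Ren [9]. A gain of $\ln\ln N$ from using many distance scales also appears in the extension theorem of Lee and Naor [10]. Our proof does not use those results.

## §2. Notation and Assumptions

*Notation.* The norm $\|\cdot\|$ is Euclidean, and $S^{k-1}$ is the unit sphere of $\mathbb R^k$. The symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide absolute constants. Throughout, $d\ge2$, $T\ge2$ and $\kappa=MR/\varepsilon\ge3$. We write

$$\varphi(s)=1+\frac{s}{\ln(e+s)},\qquad\text{so that}\qquad\Lambda(b,T)=\varphi(b/\ln T)\ln T.$$

The function $\varphi$ is increasing on $[0,\infty)$, and $\varphi(1+s)\le2\varphi(s)$.

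*Assumptions on the objective function.*

**Assumption 1.** *The function $f:\mathbb R^d\to\mathbb R$ is convex and $M$-Lipschitz.*

**Assumption 2** (Smooth case only)**.** *The gradient of $f$ is $L$-Lipschitz for a known $L\in(0,\infty)$.*

None of our bounds depends on $L$. The objective in [1] may also be stochastic. Our lower bound covers that larger class, while our methods are analyzed for non-stochastic objectives.

*Assumptions on the noise and the method.*

**Assumption 3.** *The oracle returns $f_\delta(x)=f(x)+\delta(x)$, where $\delta:\mathbb R^d\to\mathbb R$ is $\Delta$-Lipschitz. The pair $(f,\delta)$ is fixed before the run.*

**Definition 1.** *A $(b,T)$-method draws a uniform seed $\omega\in\{0,1\}^b$ and then acts deterministically. It makes at most $T$ adaptive oracle calls at points of $\mathbb R^d$ and outputs $\hat x\in Q$. Its arithmetic and memory are unrestricted.*

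**Definition 2.** *The maximum noise level $\Delta_{\rm ns}(b,T)$ is the supremum of those $\Delta$ for which some $(b,T)$-method satisfies $\mathbb Ef(\hat x)-\min_Qf\le\varepsilon$ on all instances obeying Assumptions 1 and 3. It is zero if there is no such $\Delta$. The level $\Delta_{\rm sm}(b,T)$ is defined in the same way with Assumption 2 added.*

Clearly $\Delta_{\rm ns}\le\Delta_{\rm sm}$.

*Standard facts.* Let $\psi$ be an odd $A$-Lipschitz function, $g$ a standard Gaussian vector, and $\zeta$ a uniform point of $S^{k-1}$. By concentration of measure [11], there is an absolute $c_0>0$ such that for all $u,t>0$,

$$\mathbb P\big(|\psi(g)|>A\sqrt{2u}\big)\le2e^{-u},\qquad\mathbb P\big(|\psi(\zeta)|>At\big)\le2e^{-c_0kt^2}.\tag{2}$$

For $0<\tau\le1$, the sphere $S^{k-1}$ has a $\tau$-net of at most $(3/\tau)^k$ points. By McShane's theorem [12], a real Lipschitz function on a subset of $\mathbb R^d$ extends to $\mathbb R^d$ with the same constant.

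## §3. Idea of the masking scheme

A linear function can have a much smaller Lipschitz constant on a finite set than on the whole space. Weak noise can then cancel it on that set. We will apply this to the set of all points that a method might query. It suffices to deceive half of the seeds, so some points may be discarded.

Fix a set $P\subset\mathbb R^d$ with $1\le|P|\le N$ and a standard Gaussian vector $g\in\mathbb R^d$. In this section all balls are subsets of $P$:

$$B(x,r)=\{y\in P:\|y-x\|\le r\}.$$

The distances in $P$ may span very many scales. The first lemma shows that only a few of them matter for any given point. Its greedy construction is that of the density nets in [13]. For an integer $0\le i\le\log_2|P|$, let $\rho_i(x)$ be the least $\rho\ge0$ with $|B(x,\rho)|\ge2^i$.

**Lemma 1** (Anchors)**.** *There are maps $a_i:P\to P$ with the following property. Let $x,y\in P$ and $\ell=\|x-y\|>0$. If none of the radii $\rho_j(x)$ lies in $(\ell,7\ell]$, then for some $i$ we have $a_i(x)=a_i(y)$ and $\|x-a_i(x)\|\le2\ell$.*

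**Proof.** Fix $i$ and scan $P$ in nondecreasing order of $\rho_i$. Keep $x$, and put $a_i(x)=x$, if $B(x,\rho_i(x))$ is disjoint from the corresponding balls of the points kept so far. Otherwise let $a_i(x)$ be a previously kept point whose ball meets that of $x$. In both cases $\|x-a_i(x)\|\le2\rho_i(x)$, and the ball of $a_i(x)$ lies in $B(x,3\rho_i(x))$.

Given $x$ and $y$, take the largest $i$ with $\rho_i(x)\le\ell$. It exists because $\rho_0(x)=0$. The hypothesis gives $|B(x,7\ell)|<2^{i+1}$. Since $\rho_i(y)\le2\ell$, the balls of $a_i(x)$ and $a_i(y)$ both lie in $B(x,7\ell)$. Each has at least $2^i$ points, so they intersect. Distinct kept points have disjoint balls, and hence $a_i(x)=a_i(y)$. □

Next fix an integer $J\ge1$ and put $W=21^J$. A *scale* is a number $r=21^j$ with $j\in\mathbb Z$. Call $x\in P$ *slow at scale $r$* if

$$|B(x,21r/2)|\le N^{1/J}\,|B(x,r/2)|.$$

Among the points slow at scale $r$, choose a maximal subset $Z_r$ with pairwise distances greater than $r$. Put $Z_r(x)=Z_r\cap B(x,5r)$.

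**Lemma 2** (Slow scales)**.** *For all $x\in P$ and $\ell>0$, the point $x$ is slow at some scale in $[\ell,W\ell)$. Moreover, $|Z_r(x)|\le N^{1/J}$ at every scale $r$.*

**Proof.** The interval contains $J$ consecutive scales. The product of the ratios $|B(x,21r/2)|/|B(x,r/2)|$ over these scales telescopes and is at most $N$. So one of the ratios is at most $N^{1/J}$.

If $Z_r(x)$ is nonempty, let $z_0$ minimize $|B(z,r/2)|$ over $z\in Z_r(x)$. These balls are disjoint and lie in $B(z_0,21r/2)$. Therefore

$$|Z_r(x)|\,|B(z_0,r/2)|\le|B(z_0,21r/2)|\le N^{1/J}|B(z_0,r/2)|.\qquad\square$$

We now interpolate $\langle g,\cdot\rangle$ from the net $Z_r$. Let $u\ge1$ and $\lambda=5\sqrt{2(u+J^{-1}\ln N)}$. For $x\in P$ with $\operatorname{dist}(x,Z_r)\le2r$, define

$$U_r^+(x)=\max_{z\in Z_r(x)}\{\langle g,z\rangle-\lambda\|z-x\|\},\qquad U_r^-(x)=\min_{z\in Z_r(x)}\{\langle g,z\rangle+\lambda\|z-x\|\},$$

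and let $h_r=(U_r^++U_r^-)/2$. We say that such a point $x$ *passes at scale $r$* if

$$\max_{z\in Z_r(x)}|\langle g,z-x\rangle|\le\lambda r\qquad\text{and}\qquad|h_r(x)-\langle g,x\rangle|\le5r\sqrt{2u}.\tag{3}$$

The key point is that the second bound does not involve $\lambda$. Averaging the two interpolants makes the error an odd function of $g$, so it concentrates around zero.

**Lemma 3** (Interpolation)**.** *A point $x\in P$ with $\operatorname{dist}(x,Z_r)\le2r$ passes at scale $r$ with probability at least $1-4e^{-u}$. If $x$ and $y$ both pass and $\|x-y\|\le r$, then*

$$|\langle g,x-y\rangle|\le\lambda\|x-y\|+10r\sqrt{2u}.$$

**Proof.** By (2) and Lemma 2, the first condition in (3) fails with probability at most $2N^{1/J}e^{-\lambda^2/50}=2e^{-u}$.

Replacing $g$ by $-g$ turns $U_r^\pm(x)$ into $-U_r^\mp(x)$, so $h_r(x)-\langle g,x\rangle$ is odd in $g$. Each of $U_r^\pm(x)-\langle g,x\rangle$ is a maximum or minimum of affine functions of $g$ with gradients $z-x$. Hence $h_r(x)-\langle g,x\rangle$ is $5r$-Lipschitz in $g$. By (2), the second condition fails with probability at most $2e^{-u}$.

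Now let $x$ and $y$ pass, and let $z$ attain $U_r^+(x)$. Compare $z$ with a net point within $2r$ of $x$. The first condition in (3) gives

$$\lambda r-\lambda\|z-x\|\ge U_r^+(x)-\langle g,x\rangle\ge-3\lambda r.$$

Thus $\|z-x\|\le4r$, so $z\in Z_r(y)$ and $U_r^+(y)\ge U_r^+(x)-\lambda\|x-y\|$. The same argument applies with $x$ and $y$ exchanged, and with $-g$ in place of $g$. It follows that $|h_r(x)-h_r(y)|\le\lambda\|x-y\|$. The second condition in (3), at $x$ and at $y$, completes the proof. □

The three lemmas combine into the geometric statement that we need.

**Proposition 1.** *Let $P\subset\mathbb R^d$ have at most $N$ points, and let $v\ge1$. There are a number $\sigma\lesssim\sqrt{v\,\varphi(v^{-1}\ln N)}$ and a subset $S_g\subseteq P$, depending on $g$, such that $\mathbb P(x\notin S_g)\le e^{-v}$ for every $x\in P$, and*

$$|\langle g,x-y\rangle|\le\sigma\|x-y\|\qquad\text{for all }x,y\in S_g.$$

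**Proof.** Put $m=1+\log_2N$ and $u=v+\ln(10mJ)$. Call a scale $r$ *active for $x$* if $\operatorname{dist}(x,Z_r)\le2r$ and $\rho_i(x)/7\le r<W\rho_i(x)$ for some $i$. Each point has at most $m(J+1)$ active scales.

Let $S_g$ consist of the points $x$ that pass at all their active scales and satisfy

$$|\langle g,x-a_i(x)\rangle|\le\sqrt{2u}\,\|x-a_i(x)\|\qquad\text{for all }i.\tag{4}$$

By (2) and Lemma 3,

$$\mathbb P(x\notin S_g)\le\big(2m+4m(J+1)\big)e^{-u}\le e^{-v}.$$

Take distinct $x,y\in S_g$ and put $\ell=\|x-y\|$. If Lemma 1 applies to $(x,y)$ or to $(y,x)$, the two points have a common anchor within $2\ell$ of one and $3\ell$ of the other. Then (4) gives $|\langle g,x-y\rangle|\le5\ell\sqrt{2u}$.

Otherwise each of $x$ and $y$ has a radius $\rho_i$ in $(\ell,7\ell]$. By Lemma 2, choose a scale $r\in[\ell,W\ell)$ at which $x$ is slow. Maximality of $Z_r$ gives $\operatorname{dist}(x,Z_r)\le r$, and so $\operatorname{dist}(y,Z_r)\le2r$. Hence $r$ is active for both points, and Lemma 3 applies.

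In both cases the required inequality holds with $\sigma=\lambda+10W\sqrt{2u}$, and

$$\sigma^2\le100\,J^{-1}\ln N+500\cdot441^J\,u.$$

Finally, put $s=v^{-1}\ln N$ and choose $J=\lceil\frac1{13}\ln(e+s)\rceil$. Then $441^J\le441\sqrt{e+s}$. Since $m\le2v(e+s)$ and $J\le e+s$, we also have $u\lesssim v\ln(e+s)$. Therefore

$$\sigma^2\lesssim v\Big(\frac{s}{\ln(e+s)}+\sqrt{e+s}\,\ln(e+s)\Big)\lesssim v\,\varphi(s).\qquad\square$$

**Remark 1.** For constant $v$ and large $N$, this gives $\sigma=O(\sqrt{\ln N/\ln\ln N})$. Discarding points is necessary for the gain. On a full set of $N$ orthonormal vectors, the Lipschitz constant of $\langle g,\cdot\rangle$ is typically of order $\sqrt{\ln N}$.

## §4. Main Results

We now turn Proposition 1 into a hard instance for any given method.

**Theorem 1.** *For all $d\ge2$, $T\ge2$, $b\ge0$ and $0<\varepsilon\le MR/3$,*

$$\Delta_{\rm ns}(b,T)\le\Delta_{\rm sm}(b,T)\lesssim\frac{\varepsilon}{R}\min\left\{1,\sqrt{\frac{\Lambda(b,T)}{d}}\right\}.\tag{5}$$

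*The bound holds even if the objective is known to be linear.*

**Proof.** Fix a $(b,T)$-method and run it with every answer equal to zero. Let $P_\omega$ be its set of queries on the seed $\omega$, and let $\hat x_\omega$ be its output. We may assume that it makes at least one query.

Apply Proposition 1 to $P=\bigcup_\omega P_\omega$ with $N=2^bT$ and $v=\ln(8T)$. Since $v\le4\ln T$ and $v^{-1}\ln N\le1+b/\ln T$, we get $\sigma^2\lesssim\Lambda(b,T)$.

Call a seed $\omega$ *masked* if $P_\omega\subseteq S_g$. A given seed is unmasked with probability at most $Te^{-v}=1/8$. By Markov's inequality, more than half of the seeds are unmasked with probability at most $1/4$. By Cantelli's inequality,

$$\mathbb P(\|g\|^2<d/4)\le\frac{32}{32+9d}<\frac34.$$

So we can fix $g$ such that $\|g\|\ge\sqrt d/2$ and at least half of the seeds are masked.

Consider the two objectives

$$f_\pm(x)=\pm\frac{3\varepsilon}{R}\Big\langle\frac{g}{\|g\|},x\Big\rangle.$$

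Both satisfy Assumptions 1 and 2. Their restrictions to $S_g$ have Lipschitz constant at most

$$\Delta=\frac{3\varepsilon}{R}\min\Big\{1,\frac{2\sigma}{\sqrt d}\Big\}.$$

By McShane's theorem, there are $\Delta$-Lipschitz functions $\delta_\pm$ on $\mathbb R^d$ with $\delta_\pm=-f_\pm$ on $S_g$. These functions do not depend on the seed.

By induction on the calls, a run with a masked seed receives only zeros on either instance $(f_\pm,\delta_\pm)$. It therefore outputs $\hat x_\omega$ on both, and its two errors sum to

$$\big(f_+(\hat x_\omega)+3\varepsilon\big)+\big(f_-(\hat x_\omega)+3\varepsilon\big)=6\varepsilon.$$

The errors on the other seeds are nonnegative. Hence the two expected errors sum to at least $3\varepsilon$, and one of them exceeds $\varepsilon$. □

**Remark 2** (Pseudorandom directions)**.** The theorem applies to the smoothing scheme of [1], or to any other method, when all its randomness comes from a generator with a $b$-bit seed. The quality of the generator is irrelevant, because Assumption 3 places no computational restriction on the noise.

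**Remark 3** (Disclosed seed)**.** Suppose that $\delta$, but not $f$, may depend on the seed. Then Proposition 1 can be applied to each $P_\omega$ separately, with $N=T$. The same proof gives $\Delta\lesssim(\varepsilon/R)\sqrt{(\ln T)/d}$, however large $b$ is.

## §5. Matching Methods

This section shows where (5) is attained. We keep the number of calls polynomial when possible, but do not optimize its degree. As in [1], queries may lie outside $Q$.

After rescaling, assume $R=\varepsilon=1$ and $M=\kappa$. All noise levels below are at most $1$, so $f_\delta$ is $2\kappa$-Lipschitz. Call a vector $p$ *accurate at $x\in Q$* if

$$\|p\|\le\kappa+1\qquad\text{and}\qquad f(x)-f(y)\le\langle p,x-y\rangle+\tfrac14\quad\text{for all }y\in Q.$$

Each of our methods makes $K=\lceil64\kappa^2\rceil$ projected steps:

$$x_1=0,\qquad x_{t+1}=\Pi_Q\Big(x_t-\frac{p_t}{2\kappa\sqrt K}\Big),\qquad\hat x=\frac1K\sum_{t=1}^Kx_t.\tag{6}$$

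If all $\|p_t\|\le2\kappa$, the standard regret bound [14] gives $\sum_t\langle p_t,x_t-y\rangle\le2\kappa\sqrt K\le K/4$ for every $y\in Q$. Consequently, if each $p_t$ is within $1/8$ of a vector accurate at $x_t$, then

$$f(\hat x)-\min_Qf\le\tfrac34.\tag{7}$$

For an integer $1\le k\le d$, we cover the coordinates by $\lceil d/k\rceil\le2d/k$ possibly overlapping *blocks* of exactly $k$ coordinates. The coordinate subspace of each block is identified with $\mathbb R^k$.

*A method without randomness.* Finite differences of a non-smooth function need not approximate a subgradient. We instead climb to a nearby point at which a subgradient can be read off. The test directions form the usual block approximation of the ball by a polytope; compare [15].

**Lemma 4.** *Let Assumptions 1 and 3 hold with $\Delta=\frac1{48}\sqrt{k/(8d)}$, where $1\le k\le d$. A vector accurate at any given $x\in Q$ can be computed deterministically with $3^k(d\kappa)^{O(1)}$ calls.*

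**Proof.** Let $V$ be the union of $1$-nets of the unit spheres of the blocks, so that $|V|\le d\,3^k$. Every $w\in\mathbb R^d$ has norm at least $\|w\|\sqrt{k/(2d)}$ on some block. Unit vectors at distance at most $1$ have inner product at least $1/2$. Hence

$$\max_{\xi\in V}\langle w,\xi\rangle\ge48\Delta\|w\|.\tag{8}$$

Put $A=64\kappa^2$, $\gamma=2\Delta/A$ and $\Phi(y)=f_\delta(y)-\frac A2\|y-x\|^2$. Start at $y=x$. While some $\xi\in V$ satisfies $\Phi(y+\gamma\xi)>\Phi(y)+\Delta\gamma$, move to $y+\gamma\xi$. Throughout this process,

$$0\le\Phi(y)-\Phi(x)\le2\kappa\|y-x\|-\tfrac A2\|y-x\|^2\le2\kappa^2/A.$$

So it stops after at most $\kappa^2/\Delta^2$ moves, at a point with $\|y-x\|\le1/(16\kappa)$. Return $p=A(y-x)$.

Let $f'(y)$ be any subgradient at the final point. For every $\xi\in V$, the stopping rule gives

$$\gamma\langle f'(y),\xi\rangle\le f_\delta(y+\gamma\xi)-f_\delta(y)+\Delta\gamma\le\gamma\langle p,\xi\rangle+3\Delta\gamma.$$

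By (8), $\|f'(y)-p\|\le1/16$. Thus $\|p\|\le\kappa+1$, and for $y'\in Q$,

$$f(x)-f(y')\le\langle f'(y),x-y'\rangle+2\kappa\|x-y\|\le\langle p,x-y'\rangle+\tfrac14.\qquad\square$$

*Reusing a seed.* An *$(s,q)$-estimator* is a procedure $G(x,z)$ that uses a uniform seed $z\in\{0,1\}^s$ and at most $q$ calls. We require that $\|G\|\le2d\kappa$ always, and that $\bar G(x)=\mathbb E_zG(x,z)$ is accurate at every $x\in Q$.

The next lemma pays for the seed once, rather than at every step. It applies the shift-and-round technique of Saks and Zhou [16] (see also Hoza and Klivans [17]) together with pairwise independent sampling [18].

**Lemma 5.** *An $(s,q)$-estimator yields a method with expected error at most $1$ that uses $2s+O(\kappa^2\ln(d\kappa))$ random bits and $q(d\kappa)^{O(1)}$ calls.*

**Proof.** Let $H$ be the least power of two with $H\ge48dK\kappa$. Put $n=\lceil2^{12}Kd^3\kappa^3H^2\rceil$ and $\beta=1/(8\sqrt d)$. For $\theta\in\{0,1/H,\dots,(H-1)/H\}$, define the rounding

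$$\operatorname{rd}_\theta(p)_j=\beta\lfloor p_j/\beta+\theta\rfloor.$$

It moves every vector by at most $1/8$.

Draw independent uniform shifts $\theta_1,\dots,\theta_K$, using $K\log_2H$ bits. Independently, draw pairwise independent uniform seeds $z_1,\dots,z_n$. A random affine function over a finite field provides them from $2\max\{s,\lceil\log_2n\rceil\}$ bits. Run (6) with

$$p_t=\operatorname{rd}_{\theta_t}\Big(\frac1n\sum_{i=1}^nG(x_t,z_i)\Big).$$

Compare this with the ideal run $x_t^*$ that uses $\operatorname{rd}_{\theta_t}(\bar G(x_t^*))$. The ideal run satisfies (7), and $x_t^*$ depends only on $\theta_1,\dots,\theta_{t-1}$. At step $t$ there are two bad events.

- Some number $\bar G(x_t^*)_j/\beta+\theta_t$ is within $1/H$ of an integer. This has probability at most $3d/H$.
- The average of the vectors $G(x_t^*,z_i)$ is farther than $\beta/H$ from $\bar G(x_t^*)$. By Chebyshev's inequality, this has probability at most $256d^3\kappa^2H^2/n$.

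The total probability of these events over all steps is at most $1/(8\kappa)$. If none occurs, the two runs coincide by induction. The error never exceeds $2\kappa$, so its expectation is at most $3/4+1/4$. □

We will sample directions as follows. Round a uniform $\zeta\in S^{k-1}$ to a nearest point of a $\tau$-net. Then approximate the law of that point by probabilities that are multiples of $2^{-s}$, which costs at most $(3/\tau)^k2^{-s}$ in total variation. This gives a unit vector $\hat\zeta$, generated from $s$ uniform bits, that can be coupled with $\zeta$ so that

$$\mathbb P(\|\hat\zeta-\zeta\|>\tau)\le\eta,\qquad s=\lceil k\log_2(3/\tau)+\log_2(1/\eta)\rceil.\tag{9}$$

*The smooth case.* To match the denominator in $\Lambda$, we must work with a coarse net. We take one random point of that net, apply many fixed rotations to it, and fit a gradient in the maximum norm.

**Lemma 6.** *Let $1\le u\le k$, $\tau=\sqrt{u/k}$ and $m=\lceil64k^2e^u\rceil$. There are orthogonal $k\times k$ matrices $O_1,\dots,O_m$ such that*

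$$\max_i|\langle w,O_i\xi\rangle|\ge\tfrac\tau4\|w\|\qquad\text{for all }w\in\mathbb R^k,\ \xi\in S^{k-1}.$$

**Proof.** For a standard Gaussian $g\in\mathbb R^k$,

$$\mathbb P(|g_1|\ge\sqrt u)\ge\sqrt{2/\pi}\,e^{-(\sqrt u+1)^2/2}\ge e^{-u}/4.$$

Independently, $\sum_{j>1}g_j^2\le2k$ with probability at least $1/2$. When both events occur, $|g_1|/\|g\|\ge\tau/2$. So for fixed unit vectors $w,\xi$ and a Haar-distributed $O$, we have $\mathbb P(|\langle w,O\xi\rangle|\ge\tau/2)\ge e^{-u}/8$.

Choose the $O_i$ independently. The probability that some pair $(w,\xi)$ from a $\tau/8$-net has $\max_i|\langle w,O_i\xi\rangle|<\tau/2$ is at most $(24\sqrt k)^{2k}e^{-8k^2}<1$. Fix matrices for which no pair does. Passing from the net to arbitrary unit vectors loses at most $\tau/4$. □

These matrices are a fixed part of the method. They are known to the adversary and consume no random bits.

**Lemma 7.** *There is an absolute $c>0$ with the following property. Let $\ln(d\kappa)\le u\le k\le d$, and let Assumptions 1–3 hold with $\Delta=c\sqrt{k/d}$. Then there is an $(s,q)$-estimator with*

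$$s\le k\log_2\big(3\sqrt{k/u}\big)+O(\ln\kappa),\qquad q\le130\,d^3e^u.$$

**Proof.** Take $\tau$, $m$ and the $O_i$ from Lemma 6. Draw $\hat\zeta$ as in (9) with $\eta=1/(64\kappa)$, and put $\gamma=\min\{1,\Delta\tau/L\}$. In each block $I$, using the same $\hat\zeta$, compute

$$D_{I,i}=\frac{f_\delta(x+\gamma O_i\hat\zeta)-f_\delta(x-\gamma O_i\hat\zeta)}{2\gamma},\qquad\hat p_I\in\arg\min_{p\in\mathbb R^k}\max_i|D_{I,i}-\langle p,O_i\hat\zeta\rangle|.$$

Form a vector in $\mathbb R^d$ by taking each coordinate from the first block that contains it. Let $G$ be its projection onto the ball of radius $\kappa$. This uses at most $2dm\le130d^3e^u$ calls.

On each block, the function $\psi_I(\xi)=(\delta(x+\gamma\xi)-\delta(x-\gamma\xi))/(2\gamma)$ is odd and $\Delta$-Lipschitz. Each $O_i\zeta$ is uniform on the sphere. By (2), the probability that $|\psi_I(O_i\zeta)|>C_0\Delta\tau$ for some $I,i$ is at most

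$$2dm\,e^{-c_0C_0^2u}\le130\,e^{(4-c_0C_0^2)u}\le\frac1{64\kappa},$$

provided that the absolute constant $C_0$ is large enough. This union bound needs no independence.

Combine this with (9) and with the Taylor error $L\gamma/2\le\Delta\tau$. With probability at least $1-1/(32\kappa)$,

$$|D_{I,i}-\langle\nabla_If(x),O_i\hat\zeta\rangle|\le(C_0+2)\Delta\tau\qquad\text{for all }I,i,$$

where $\nabla_If$ is the restriction of the gradient to $I$. On this event the minimizer $\hat p_I$ satisfies the same bound. Lemma 6 then gives $\|\hat p_I-\nabla_If(x)\|\le8(C_0+2)\Delta$. For small enough $c$, it follows that

$$\|G-\nabla f(x)\|\le8(C_0+2)\Delta\sqrt{2d/k}\le\tfrac1{16}.$$

Outside this event the error is at most $2\kappa$. Thus $\|\bar G(x)-\nabla f(x)\|\le1/8$, and $\bar G(x)$ is accurate. □

*The non-smooth case with a long seed.* Here we discretize the estimator of [1]. As with the estimator of [3] for highly smooth objectives, the noise contributes a bias that does not depend on the dimension.

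**Lemma 8.** *Under Assumptions 1 and 3 with $\Delta=1/32$, there is an $(s,2)$-estimator with $s=O(d\ln(d\kappa))$.*

**Proof.** Put $\gamma=1/(8\kappa)$. Let $f^\gamma$ and $\delta^\gamma$ be the averages of $f$ and $\delta$ over balls of radius $\gamma$. Then $f^\gamma$ is convex and $\kappa$-Lipschitz, $f\le f^\gamma\le f+1/8$, and $\delta^\gamma$ is $\Delta$-Lipschitz. On $S^{d-1}$, the map

$$\Gamma(\xi)=\frac d{2\gamma}\big(f_\delta(x+\gamma\xi)-f_\delta(x-\gamma\xi)\big)\xi$$

is bounded by $2d\kappa$ and is $4d\kappa$-Lipschitz. The identity of Flaxman, Kalai and McMahan [19] gives $\mathbb E\Gamma(\zeta)=\nabla f^\gamma(x)+\nabla\delta^\gamma(x)$.

Let $G=\Gamma(\hat\zeta)$, with $k=d$ and $\tau=\eta=1/(256d\kappa)$ in (9). Then

$$\|\bar G(x)-\nabla f^\gamma(x)\|\le\Delta+4d\kappa(\tau+\eta)=\tfrac1{16}.$$

Since $f(x)-f(y)\le\langle\nabla f^\gamma(x),x-y\rangle+1/8$, the vector $\bar G(x)$ is accurate. □

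We can now state the converse to Theorem 1, in the original units.

**Theorem 2.** *There is an absolute constant $C$ such that the following holds whenever $d\ge2$, $\kappa\ge3$ and $T\ge(d\kappa)^C$.*

*(a) $\Delta_{\rm ns}(0,T)\gtrsim(\varepsilon/R)\min\{1,\sqrt{(\ln T)/d}\}$.*

*(b) If $b\ge C\kappa^2\ln(d\kappa)$, then $\Delta_{\rm sm}(b,T)\gtrsim(\varepsilon/R)\min\{1,\sqrt{\Lambda(b,T)/d}\}$.*

*(c) If $b\ge C(d+\kappa^2)\ln(d\kappa)$, then $\Delta_{\rm ns}(b,T)\ge\varepsilon/(32R)$.*

**Proof.** For (a), use Lemma 4 in (6) with $k=\min\{d,\lfloor\frac12\log_3T\rfloor\}$. The number of calls is at most $\sqrt T(d\kappa)^{O(1)}$, which is at most $T$ for large $C$. Part (c) follows from Lemmas 5 and 8.

For (b), put

$$u=\tfrac12\ln T,\qquad k=\min\Big\{d,\ \Big\lfloor\frac{c_1b}{\ln(e+b/\ln T)}\Big\rfloor\Big\},$$

where $c_1\in(0,1)$ is a small absolute constant. If $k<u$, then $\min\{d,\Lambda\}\lesssim\min\{d,\ln T\}$, and (a) suffices.

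If $k\ge u$, then $k\gtrsim\min\{d,\Lambda\}$, so Lemmas 5 and 7 give the required noise level. The resulting method makes at most $\sqrt T(d\kappa)^{O(1)}\le T$ calls. Since $k/u\le2b/\ln T$, its number of random bits is

$$O\big(k\ln(e+b/\ln T)+\kappa^2\ln(d\kappa)\big)=O(c_1b+b/C).$$

This is at most $b$ when $c_1$ is small and $C$ is large. □

**Corollary 1.** *Let $T\ge(d\kappa)^C$.*

*(i) For every $b\ge0$, the level $\Delta_{\rm sm}(b,T)$ is within a factor $O(\kappa)$ of the right-hand side of (5). Thus (5) has the exact order on the smooth class for fixed $\kappa$.*

*(ii) Fix $\alpha\in(0,1/32]$, and let $d\to\infty$ with $\kappa\le\sqrt d$ and $T\le e^{\sqrt d}$. In both the smooth and the non-smooth class, the least $b$ for which the maximum noise level reaches $\alpha\varepsilon/R$ is $\Theta(d\ln d)$, with constants depending only on $\alpha$.*

**Proof.** (i) If Theorem 2(b) does not apply, then $b\le\kappa^2\ln T$. Hence $\Lambda\le2\kappa^2\ln T$, and Theorem 2(a) gives the claim.

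(ii) Theorem 2(c) shows that $O(d\ln d)$ bits suffice. Conversely, Theorem 1 requires $\Lambda\gtrsim\alpha^2d$. Since $\ln T\le\sqrt d$, for large $d$ this gives $b\gtrsim\alpha^2d\ln(e+b/\sqrt d)$. In particular $b\gtrsim\alpha^2d$. Substituting this into the logarithm yields $b\gtrsim\alpha^2d\ln d$. □

## §6. Conclusion

With polynomially many calls, the noise level $\varepsilon/(R\sqrt d)$ of [1] is optimal up to $\sqrt{\ln d}$ for deterministic methods and for methods whose seed is logarithmically short or disclosed. A secret seed of $b$ bits improves it by a factor of order at most $\sqrt{\Lambda(b,T)}$. For fixed $MR/\varepsilon$ and a large enough polynomial budget, this gain is achieved on smooth objectives until the level reaches the order $\varepsilon/R$. That level takes $\Theta(d\ln d)$ bits with or without smoothness.

We have not determined the non-smooth level for $\ln T\ll b\ll d\ln d$. We also do not know whether the $O(\kappa^2\ln(d\kappa))$ bits spent on reusing the seed can be avoided when $\kappa$ is large.
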